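\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{A Short Proof of Unbiasedness under Conditional Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensitive numerical variable is usually disguised before release, yet its distribution should remain estimable. In conditional masking, each value is either replaced by that of another individual or perturbed by normal noise. The main theorem of Ghatak and Roy gives an unbiased estimator of the original distribution function when replacement has probability above one half. Their proof solves an integral equation. We prove the theorem in two lines of calculation, by writing the expectation of the estimator as a telescoping series of probabilities. The argument works for every noise distribution. It also yields a variance bound and a proof of consistency that allows for the dependence among the masked values.
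\end{abstract}

\section{Introduction}

An agency holding incomes or medical measurements has to conceal the individual values while leaving an analyst enough to learn about the population. Two classical devices for this are swapping, studied by Dalenius and Reiss (1982) \cite{DR}, and addition of noise, studied by Fuller (1993) \cite{F}. Ghatak and Roy (2018) \cite{GR} choose between the two at random for each record. Their main result, Theorem 2.2 of \cite{GR}, is that a certain alternating series in the masked values is unbiased for the original distribution function.

The only earlier proof of this theorem known to us is theirs. They set up a Fredholm equation for the unknown distribution function and quote its Liouville--Neumann solution. They then substitute the empirical distribution function, reduce the resulting multiple integrals by a lemma on normal densities, and reverse the reduction after taking expectations.

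There is related work on deconvolution. Hesse (1995) \cite{H} considered samples in which only some observations carry an error. The closest general result is Theorem 1 of Valadier (2019) \cite{V}: if a signed measure $\mu$ has total variation less than $1$, then $\sum_{t\ge0}(-1)^t\mu^{*t}$ converges in the Banach algebra of bounded measures to a convolution inverse of $\delta_0+\mu$. He traces the idea to van Cittert (1931) \cite{VC}. This result could replace the Fredholm equation in \cite{GR}, for any noise law. Kaiser (2025) \cite{K1,K2} uses Neumann sums to deconvolve distribution functions, and obtains unbiased estimators for certain discrete errors.

The proof in \cite{GR} and the route through \cite{V} both construct the inverse of a convolution and then identify the estimator with that inverse applied to the data. We avoid both steps by one observation: \emph{a masked value plus $t$ fresh noise terms is an original value plus either $t$ or $t+1$ noise terms.} Consecutive terms in the expectation of the estimator therefore cancel. The cancellation itself is the classical one behind the geometric series, and appears for measures in \cite{V} and in Lemma 4.2 of \cite{K2}. Our contribution is to carry it out directly on a single sequence of real numbers.

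Section 2 describes the model and states the main theorem, followed by two supplements which its proof does not use. Section 3 contains some closing remarks. The proofs are in the Appendix.

\section{Basic Problem}

Let $n\ge2$ and let the data values $\{X_i,\ 1\le i\le n\}$ have a common unknown distribution function $G$. For each $i$, draw a Bernoulli variable $B_i$ with $P[B_i=1]=p$, an index $J_i$ uniform on $\{1,\ldots,n\}\setminus\{i\}$, and a noise term $Y_i$ from a fixed known law. All these draws are independent of one another and of the data. The released values are
\begin{equation}
Z_i=\begin{cases}
X_{J_i} & \mbox{if } B_i=1,\\
X_i+Y_i & \mbox{if } B_i=0.
\end{cases}
\label{Model}
\end{equation}
The model of \cite{GR} is the case $Y_i\sim N(0,\sigma^2)$. Throughout, $\frac12<p\le1$ and $\lambda=-\frac{1-p}{p}$, so that $|\lambda|<1$. We take $\lambda^0=1$.

Let $S_t$ be the sum of $t$ further independent noise terms, independent of everything above, with $S_0=0$. Its distribution function $F_t$ is known to the analyst. We write $\Phi_s$ for the $N(0,s^2)$ distribution function. In particular, $F_0=\Phi_0$ is the indicator of $[0,\infty)$.

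\subsection{Estimation of the Distribution Function}

The normal case of the following statement is Theorem 2.2 of \cite{GR}.

\begin{thm}\label{Thm:main}
If each $X_i$ has distribution function $G$ and $\{Z_i,\ 1\le i\le n\}$ follows Equation~\eqref{Model} with $p>\frac12$, then
$$
T_1(x)=\frac1{np}\sum_{j=1}^n\sum_{t=0}^\infty\lambda^tF_t(x-Z_j)
$$
satisfies $E[T_1(x)]=G(x)$ for every $x\in\mathbb R$. For $N(0,\sigma^2)$ noise, $F_t=\Phi_{\sigma\sqrt t}$.
\end{thm}

The function $G$ need not be continuous, and the $X_i$ need not be independent. The condition on $p$ cannot be relaxed for this estimator: with normal noise $F_t(y)\to\frac12$ as $t\to\infty$, so the series diverges when $|\lambda|\ge1$.

The same calculation applies when the data-set is held fixed. Write $\mathbf X=(X_1,\ldots,X_n)$, let $G_n$ be its empirical distribution function, and put
$$
c=\frac1p\sum_{t=0}^\infty|\lambda|^t=\frac1{2p-1}.
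$$

\begin{thm}\label{Thm:var}
In the setting of Theorem~\ref{Thm:main}, $E[T_1(x)\mid\mathbf X]=G_n(x)$. If the $X_i$ are also independent, then
$$
Var(T_1(x))\le\frac{1+c^2}{4n}.
$$
\end{thm}

\subsection{Smoothness and Consistency}

For normal noise and a bandwidth $b>0$, Ghatak and Roy also consider
$$
T_b(x)=\frac1{np}\sum_{j=1}^n\sum_{t=0}^\infty\lambda^t\,\Phi_{\sqrt{t\sigma^2+b^2}}(x-Z_j).
$$
This is the form used in their proofs; in the statement of their Theorem 2.3, $b$ and $\sigma$ are interchanged. As in \cite{GR}, the symbol $T_1$ always means the unsmoothed estimator. The next result contains the smoothness and consistency assertions of their Theorems 2.3 and 2.4. Here $\|f\|=\sup_x|f(x)|$.

\begin{thm}\label{Thm:cons}
If the $X_i$ are i.i.d.\ with continuous $G$ and the noise is $N(0,\sigma^2)$, then $T_b$ is infinitely differentiable. Moreover, as $n\to\infty$,
$$
\|T_1-G\|\overset{P}{\longrightarrow}0\qquad\mbox{and}\qquad\|T_b-G\|\overset{P}{\longrightarrow}0
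$$
for any bandwidths, possibly depending on the data, with $b\overset{P}{\longrightarrow}0$.
\end{thm}

\paragraph*{\emph{Note}} Theorem 2.4 of \cite{GR} and its proof treat the $Z_i$ as independent. They are not, because two records may copy the same value. For $n\ge3$ we have $P[Z_1=Z_2]\ge p^2(n-2)/(n-1)^2>0$, which is impossible for independent variables with a continuous law. They are independent given $\mathbf X$, and this is what we use.

\section{Conclusion}

Unbiasedness under conditional masking needs only one conditioning on $B_j$ and one telescoping sum. The proof involves no integral equation, multiple integral, Fourier transform or space of measures. It also gives the cost of truncating the series in a computation: stopping at $t=m$ leaves a bias of exactly $-\lambda^{m+1}P[X_1+S_{m+1}\le x]$.

Ghatak and Roy expected noise other than normal to be hard to handle, because their convolution lemma would fail. In the present proof, normality serves only to give $F_t$ a closed form. Theorem~\ref{Thm:main} thus covers Laplace noise, and also the rounded normal noise of their real-life example, provided $F_t$ is computed from the law actually used.

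\section{Appendix}

\subsection{\underline{Proof of Theorem 2.1}}

\begin{proof}
Fix $x$ and put $a_t=P[X_1+S_t\le x]$. The variable $Z_j+S_t$ is a draw from $G$ plus independent noise terms, $t$ of them if $B_j=1$ and $t+1$ of them if $B_j=0$. Hence, for every $j$,
$$
E[F_t(x-Z_j)]=P[Z_j+S_t\le x]=p\,a_t+(1-p)\,a_{t+1}=p\,(a_t-\lambda a_{t+1}).
$$
Since $0\le F_t\le1$ and $|\lambda|<1$, we may take expectations term by term, and $\lambda^ta_t\to0$. Therefore
$$
E[T_1(x)]=\sum_{t=0}^\infty\left(\lambda^ta_t-\lambda^{t+1}a_{t+1}\right)=a_0=G(x).
$$

For the closed form of $F_t$ we recall a standard argument (see Eisenberg and Sullivan \cite{ES}). The joint density of independent standard normal variables $U,V$ is invariant under rotations, so $\alpha U+\beta V$ has the law of $\sqrt{\alpha^2+\beta^2}\,U$. By induction, $N(0,\sigma^2)$ noise gives $S_t\sim N(0,t\sigma^2)$.
\end{proof}

\subsection{\underline{Proof of Theorem 2.2}}

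\begin{proof}
Put $A_t=\frac1n\sum_{i=1}^nF_t(x-X_i)$. Each $X_i$ is copied by each of the other $n-1$ records with probability $p/(n-1)$, and stays in its own record, with one noise term added, with probability $1-p$. Hence
\begin{equation}
\frac1n\sum_{j=1}^nE[F_t(x-Z_j)\mid\mathbf X]=p\,A_t+(1-p)\,A_{t+1}.
\label{Eqn:cond}
\end{equation}
The series telescopes as before, giving $E[T_1(x)\mid\mathbf X]=A_0=G_n(x)$.

Given $\mathbf X$, the estimator is the mean of the $n$ independent variables $\frac1p\sum_t\lambda^tF_t(x-Z_j)$. Each lies in an interval of length $c$, and so has conditional variance at most $c^2/4$. For independent $X_i$ it follows that
\[
Var(T_1(x))=Var(G_n(x))+E[Var(T_1(x)\mid\mathbf X)]\le\frac1{4n}+\frac{c^2}{4n}.\qedhere
\]
\end{proof}

\subsection{\underline{Proof of Theorem 2.3}}

\begin{proof}
Let $H$ be the common distribution function of the $Z_j$, and let $H_n$ be their empirical distribution function. By definition,
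$$
T_1(x)=\frac1p\sum_{t=0}^\infty\lambda^t\int H_n(x-s)\,dF_t(s).
$$
Taking expectations and using Theorem~\ref{Thm:main}, we get the same formula for $G$, with $H$ in place of $H_n$. Thus $\|T_1-G\|\le c\,\|H_n-H\|$.

Given $\mathbf X$, the variable $H_n(x)$ is a mean of $n$ independent indicators. By Equation~\eqref{Eqn:cond} with $t=0$, its conditional expectation is a mean of $n$ independent variables with values in $[0,1]$. Hence $Var(H_n(x))\le\frac1{4n}+\frac1{4n}$, and $H_n(x)\overset{P}{\longrightarrow}H(x)$ for each $x$.

We now use the usual Glivenko--Cantelli argument. The function $H$ does not depend on $n$, and it is continuous because $G$ is. For $m\ge2$ choose $x_k$ with $H(x_k)=k/m$, $1\le k<m$. By monotonicity,
$$
\|H_n-H\|\le\frac1m+\max_{1\le k<m}|H_n(x_k)-H(x_k)|.
$$
Letting $n\to\infty$ and then $m\to\infty$ gives $\|T_1-G\|\overset{P}{\longrightarrow}0$.

Finally, let $\phi$ be the standard normal density. The rotation argument above gives
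$\Phi_{\sqrt{t\sigma^2+b^2}}(y)=\int F_t(y-bu)\phi(u)\,du$, and therefore
$$
T_b(x)=\int T_1(x-bu)\,\phi(u)\,du.
$$
This is the convolution of a bounded function with a normal density, so it is infinitely differentiable. With $\omega(\delta)=\sup_{|y-z|\le\delta}|G(y)-G(z)|$, the same formula shows that
$$
\|T_b-G\|\le\|T_1-G\|+\int\omega(b|u|)\,\phi(u)\,du
$$
for every sample and every $b>0$. A continuous distribution function is uniformly continuous, so the last integral tends to $0$ with $b$ by bounded convergence. Hence $\|T_b-G\|\overset{P}{\longrightarrow}0$.
\end{proof}

\end{document}
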